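# THE PRICE OF STABILIZATION: EXACT BIAS AND A CRITICAL SAMPLING ORDER FOR TAMED STOCHASTIC-GRADIENT LANGEVIN DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Taming keeps an explicit Langevin sampler stable under a superlinear drift, but it also moves the law being sampled. For a stabilizer of sampling order $p>1$, recent work shows that this displacement is $o(\lambda)$ in the step size $\lambda$, under assumed smoothness, moment, and remainder bounds. We determine its exact worst-case size without those assumptions. Suppose the drift grows like $|x|^{2r+1}$ and the stochastic gradient has $q\ge2$ moments. In dimension at least two, the worst-case stabilization bias in total variation has order
$$\min\Big\{p,\;q-1+\frac{pq}{2rp+r+1}\Big\}.$$
When the minimum is $p$, the bias has an explicit, nonzero leading term for every target. Otherwise this expansion can fail, even for a smooth potential. The benefit of raising the sampling order therefore saturates. For quartic growth and finite-variance gradients, the critical order is $(1+\sqrt5)/2$, and the quadratic stabilizer RELTA has worst-case order $5/3$.

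## 1 INTRODUCTION

An explicit Langevin chain with superlinear drift can be transient at every step size (Roberts and Tweedie, 1996). Taming restores an invariant law by dividing the stochastic gradient by a state-dependent denominator:
$$X_{n+1}=X_n-\lambda\frac{H(X_n,Z_{n+1})}{D_\lambda(X_n)}+\sqrt{2\lambda/\beta}\,\xi_{n+1}.\tag{1}$$
The invariant law then carries an error from the Euler step and an error from the denominator. Choosing a denominator requires knowing the second.

Anonymous (2026) studies this question for the family
$$D_{\lambda,p}=\big(1+(K\lambda S)^p\big)^{1/p},\qquad S(x)=\big[|x|^{2r}-s_0\big]_+,\tag{2}$$
and calls $p\ge1$ the *sampling order*. The case $p=2$ is RELTA (Zhou and Chen, 2026b). The main bias result of Anonymous (2026, Theorem 2) states that the invariant law $\pi_{\lambda,p}$ and the target $\pi_\beta$ satisfy
$$\pi_{\lambda,p}(f)-\pi_\beta(f)=\lambda C_{\mathrm E}(f)+\mathbf 1_{\{p=1\}}\lambda C_{\mathrm S}(f)+o(\lambda).\tag{3}$$
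For all $p>1$, the effect of the stabilizer is left inside the remainder. The result also assumes a smooth Poisson solution, fourth gradient moments, higher stationary moments, and the required weighted remainder estimates.

We isolate the effect of the stabilizer by comparing $\pi_{\lambda,p}$ with the law $\pi_{\lambda,\infty}$ of the least intrusive member of the family, $D_{\lambda,\infty}=\max\{1,K\lambda S\}$. Our main result is
$$\pi_{\lambda,p}-\pi_{\lambda,\infty}=\lambda^p\nu_p+o\big(\lambda^{\min\{p,\kappa(p)\}}\big),\qquad \kappa(p)=q-1+\frac{pq}{2rp+r+1},\tag{4}$$
in weighted total variation, where $\nu_p$ is an explicit nonzero signed measure. Gradients and observables may be discontinuous. For $q=2$, the hypotheses are only those already used to prove stability.

A matching lower bound shows that $\kappa(p)$ cannot be improved. There is thus a critical sampling order. Up to it, the stabilization bias is produced at typical states. Beyond it, rare excursions caused by gradient noise can dominate.

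## 2 RELATED WORK

**Stabilization under superlinear gradients.** Tamed Euler schemes (Hutzenthaler et al., 2012) led to TULA and TUSLA (Brosse et al., 2019; Lovas et al., 2023), with recent entropy and total variation bounds by Lytras and Ntousis (2026). Ju et al. (2025) use a cutoff to preserve the order of the untamed scheme. Zhou and Chen (2026a) bound stationary bias by a sum of Euler, taming, and noise residuals, and their hard-tail envelope is close to $D_{\lambda,\infty}$. Zhou and Chen (2026b) prove moment stability and first-order Wasserstein accuracy for RELTA. These results bound the total error from above. The closest work is Anonymous (2026), whose framework we adopt. To our knowledge, the taming error has not previously been identified below the Euler error.

**Stationary bias and gradient noise.** Bias expansions and the Poisson-equation method go back to Talay and Tubaro (1990) and Mattingly et al. (2010), and to Vollmer et al. (2016) for stochastic gradients. Ye et al. (2026) obtain the first-order coefficient for Lipschitz observables, assuming a smooth potential with bounded Hessian and twelve gradient moments. Paulin and Whalley (2026) use rare gradient spikes to show that a variance bound alone does not give uniform first-order $W_2$ accuracy. We borrow the spike idea. Our lower bound also needs a second ingredient, a potential that separates two stabilizers after the same spike.

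**Perturbation and linear response.** General perturbation bounds multiply a one-step error by a mixing time (Rudolf and Schweizer, 2018). In total variation this gives $\lambda^{p-1/2}$ here, even for a compactly supported perturbation. We instead apply path-space entropy comparison, as in Dalalyan (2017), on blocks whose length depends on the state. The measure $\nu_p$ has the classical linear-response form (see Assaraf et al., 2018). Our contribution is its validity for the discrete chain and the exact range of that validity.

## 3 ISOLATING THE STABILIZATION BIAS

Let $\pi_\beta(dx)\propto e^{-\beta U(x)}dx$ on $\mathbb R^d$, with
$$h=\nabla U=\mathbb E H(\cdot,Z),\qquad L=-h\cdot\nabla+\beta^{-1}\Delta .$$
Write $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\|\mu\|_a=\int\langle x\rangle^a\,d|\mu|$. Thus $\|\cdot\|_0$ is total variation, and $\|\cdot\|_1$ dominates $W_1$.

We use two assumptions, stated in full in Appendix A.1. Assumption A1 bounds the $L^q$ norm of $H(x,Z)$ by a multiple of $\langle x\rangle^{2r+1}$, for some $q\ge2$. Assumption A2 is the relative-growth and coercivity condition of Anonymous (2026), with constant $C_Q$.

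### 3.1 ADMISSIBLE STABILIZERS

Fix $k\in[2,q]$, the largest growth degree of the observables, and take $K>K_k$. Here $K_2=C_Q/2$, and for $k>2$ the finite threshold $K_k$ comes from Lemma 1. A family of Borel denominators is *admissible* if, for some constant $K'$,
$$\max\{1,K\lambda S\}\le D_\lambda\le1+K'\lambda\langle x\rangle^{2r}.$$
It has *order $p$* if also
$$1-D_\lambda^{-1}\le K'\big(\lambda\langle x\rangle^{2r}\big)^p .$$
The family $D_{\lambda,p}$ is admissible and has order $p$. The family $D_{\lambda,\infty}$ has every order, and on any fixed bounded set it equals one for small $\lambda$.

The untamed chain may have no invariant law, so it cannot serve as a reference. We therefore call $\pi_{\lambda,p}-\pi_{\lambda,\infty}$ the *stabilization bias*. Section 4 shows that this choice of reference is immaterial.

### 3.2 THE TYPICAL-REGION CONTRIBUTION

On bounded sets, $h-h/D_{\lambda,p}\sim(K\lambda)^pS^ph/p$. The stationary response to this perturbation is determined by its gradient part.

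**Proposition 1 (Response measure).** *Under A1–A2, for each $p\in[1,\infty)$ there is a unique $u_p\in H^1(\pi_\beta)$ with $\pi_\beta(u_p)=0$ and*
$$\pi_\beta(\nabla u_p\cdot\nabla v)=\pi_\beta(S^p\,h\cdot\nabla v)\qquad\text{for all }v\in H^1(\pi_\beta).\tag{5}$$
*The signed measure*
$$\nu_p=\frac{\beta K^p}{p}\,u_p\,\pi_\beta$$
*is nonzero and has finite moments of all orders.*

If $L\phi=f-\pi_\beta(f)$, where $\phi\in C^2$ has polynomially growing derivatives, integration by parts gives
$$\nu_p(f)=-\frac{K^p}{p}\,\pi_\beta(S^p\,h\cdot\nabla\phi).\tag{6}$$
In particular, $\nu_1(f)$ is the coefficient $C_{\mathrm S}(f)$ in (3).

### 3.3 THE EXCURSION CONTRIBUTION

Set
$$m=2rp+r+1,\qquad\kappa(p)=q-1+\frac{pq}{m}.$$
The function $\kappa$ is increasing and concave, with limit $\kappa(\infty)=q-1+q/(2r)$. It has a unique positive fixed point $p_c>1$, which we call the *critical sampling order*. We have $p\le\kappa(p)$ exactly when $p\le p_c$.

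The following heuristic explains the exponent and is not used in the proofs. Gradient noise can throw the chain to radius $t$ at rate $\lambda^{q-1}t^{-q}$ per unit time. Halving the radius then takes time about $t^{-2r}$. During that time the stabilizer displaces the chain by $t(\lambda t^{2r})^p$, while the Gaussian noise blurs its position by $t^{-r}$. The displacement becomes visible when $\lambda^pt^m\approx1$, and excursions of this size occur at rate $\lambda^{\kappa(p)}$.

## 4 THEORY

We state the results here. Appendix A proves the upper bounds and expansions, and Appendix B proves the lower bound.

**Theorem 1 (Uniform ergodicity and consistency).** *Under A1–A2, for every admissible family and all small $\lambda$, the kernel $R$ of (1) has a unique invariant law $\pi_\lambda$. Moreover,*
$$\|\delta_xR^n-\pi_\lambda\|_k\le Ce^{-c\lambda n}\langle x\rangle^k,\qquad\lim_{\lambda\downarrow0}\|\pi_\lambda-\pi_\beta\|_k=0,$$
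*with $c,C>0$ independent of $\lambda$.*

No separate hypotheses on chain regularity or identification of the limit are needed. The next theorem is our main result.

**Theorem 2 (Exact stabilization bias).** *Assume A1–A2. Let $p\in[1,\infty)$, and let $0\le a\le k$ with $a<2r$.*

*(i) The invariant laws of any two admissible families of order $p$ satisfy*
$$\|\pi_\lambda-\pi'_\lambda\|_a\le C\lambda^{\min\{p,\kappa(p)\}},\qquad\lambda\le\lambda_0.$$
*The constants $C$ and $\lambda_0$ depend on $(U,H)$ only through the constants in A1–A2.*

*(ii) As $\lambda\downarrow0$,*
$$\big\|\pi_{\lambda,p}-\pi_{\lambda,\infty}-\lambda^p\nu_p\big\|_a=o\big(\lambda^{\min\{p,\kappa(p)\}}\big).$$
*In particular, $\lambda^{-p}(\pi_{\lambda,p}-\pi_{\lambda,\infty})\to\nu_p\neq0$ for every $p\le p_c$.*

*(iii) More generally, let $b\in[0,k/2]$, $0\le a\le k$, and $a<2r+b$. Then (i) and (ii) hold with $\kappa(p)$ replaced by $\kappa_b=q-1+p(q-b)/m$, and $p\le p_c$ replaced by $p\le\kappa_b$.*

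Part (i) justifies the reference law. Any admissible family that equals one on $\{\lambda\langle x\rangle^{2r}\le c\}$ has every order. Its invariant law is therefore within $O(\lambda^e)$ of $\pi_{\lambda,\infty}$ for every $e<\kappa(\infty)$, and it can replace $\pi_{\lambda,\infty}$ in (ii).

The same estimates recover (3). Of the additional assumptions A3–A4 of Anonymous (2026), only the regularity of the Poisson solution is retained.

**Proposition 2 (First-order bias).** *Assume A1–A2 and $|f|\le C\langle x\rangle^k$. Suppose $L\phi=f-\pi_\beta(f)$ everywhere, where $\phi\in C^4$ and its derivatives up to order four grow at most polynomially. Then (3) holds for every $p\in[1,\infty]$, with $C_{\mathrm S}(f)=\nu_1(f)$ and $C_{\mathrm E}(f)=-\pi_\beta(A_{\mathrm E}\phi)$, where*
$$A_{\mathrm E}\phi=\tfrac12\mathbb E[HH^\top]:\nabla^2\phi-\beta^{-1}h\cdot\nabla\Delta\phi+\tfrac12\beta^{-2}\Delta^2\phi .$$

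Some growth restriction on $f$ is necessary, since stationary moments of degree above $q$ can be infinite.

**Theorem 3 (Sharpness).** *Fix $d\ge2$, $q\ge2$, $s_0\ge0$, and $r,\beta,K>0$. There is a class $\mathcal C$ of models with $C^\infty$ potentials and continuous oracles, satisfying A1–A2 with common constants and $C_Q<K$, for which the following hold.*

*(i) For every $p\in[1,\infty)$ and all small $\lambda$,*
$$c\lambda^{\min\{p,\kappa(p)\}}\le\sup_{\mathcal C}\|\pi_{\lambda,p}-\pi_{\lambda,\infty}\|_0\le C\lambda^{\min\{p,\kappa(p)\}}.$$
*For $p>p_c$, one fixed bounded smooth observable witnesses the lower bound.*

*(ii) For every $p>p_c$ and every positive function $\omega(\lambda)\to0$, a single model in $\mathcal C$ satisfies*
$$\limsup_{\lambda\downarrow0}\frac{\|\pi_{\lambda,p}-\pi_{\lambda,\infty}\|_0}{\omega(\lambda)\,\lambda^{\kappa(p)}}=\infty .$$

Hence, for $d\ge2$, the stabilization bias is $O(\lambda^p)$ in total variation for all models satisfying A1–A2 if and only if $p\le p_c$.

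## 5 EXAMPLES

**Quartic growth.** Table 1 gives the exact worst-case orders for $r=1$.

*Table 1: Worst-case order of the stabilization bias under quartic growth.*

| Gradient moments | $p_c$ | $p=1$ | $p=2$ | $p=4$ | $p\to\infty$ |
|---|---|---|---|---|---|
| $q=2$ | $(1+\sqrt5)/2$ | $1$ | $5/3$ | $9/5$ | $2$ |
| $q=3$ | $(5+\sqrt{57})/4$ | $1$ | $2$ | $16/5$ | $7/2$ |
| $q=4$ | $2+\sqrt7$ | $1$ | $2$ | $4$ | $5$ |

For general $r$, RELTA is guaranteed its nominal order two exactly when $q\ge3(5r+1)/(5r+3)$. For quartic growth this reads $q\ge9/4$, and three moments always suffice.

**Finite sums.** A mini-batch oracle whose finitely many components are $O(\langle x\rangle^{2r+1})$ satisfies A1 for every $q$. Under A2 and $K>C_Q/2$, its stabilization bias in total variation is then $\lambda^p\nu_p+o(\lambda^p)$ for every $p$.

**Radial targets.** If $U(x)=U_*(|x|)$, then $S^ph$ is itself a gradient, and
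$$\nu_p(f)=\frac{\beta K^p}{p}\operatorname{Cov}_{\pi_\beta}\Big(f,\;\int_0^{|x|}[t^{2r}-s_0]_+^p\,U_*'(t)\,dt\Big).$$

## 6 DISCUSSION AND CONCLUSION

The sampling order describes a stabilizer at typical states. It determines the stationary stabilization bias for all models up to $p_c$, and no further. Beyond $p_c$, the guaranteed order increases slowly and stays below $q-1+q/(2r)$.

These results concern the stabilizer's share of the error. The Euler share remains first order in general. We do not track the dependence of constants on $d$ or $\beta$. The lower bound uses two dimensions and potentials with large local curvature, so better exponents may hold in dimension one or under Hessian bounds.

## REPRODUCIBILITY STATEMENT

The paper reports no experiments. All proofs are in Appendices A and B.

## A THEORY DETAILS AND PROOFS

### A.1 ASSUMPTIONS AND NOTATION

The $Z_n$ are i.i.d., and the $\xi_n$ are i.i.d. standard Gaussian vectors independent of them. Let $r>0$, $s_0\ge0$, $I(x)=x\cdot h(x)$, and $Q(x)=\mathbb E|H(x,Z)|^2$.

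**Assumption A1 (oracle moments).** The potential $U$ is locally Lipschitz, $H$ is jointly measurable, and $h=\mathbb EH(\cdot,Z)$ equals $\nabla U$ almost everywhere. For some $q\ge2$ and all $x$,
$$\big(\mathbb E|H(x,Z)|^q\big)^{1/q}\le C_H\langle x\rangle^{2r+1}.$$

**Assumption A2 (relative growth and coercivity).** There are $R_0,c_I,C_Q>0$, with $R_0^{2r}>s_0$, such that
$$I\ge c_I\langle x\rangle^2(1+S),\qquad Q\le C_QIS\qquad\text{on }\{|x|\ge R_0\}.$$

Since $|h|^2\le Q$, A2 implies $|h|\le C_Q|x|S$ and $Q\le C_Q^2|x|^2S^2$ for $|x|\ge R_0$. For $q=2$, the moment bound in A1 therefore only asks that $Q$ be locally bounded.

We write
$$w=\langle x\rangle^{2r},\qquad W=\langle x\rangle^k,\qquad\tau=\min\{1,\lambda w\}\ge\lambda .$$
One increment from $x$ is $\Gamma=Y+\gamma$, where $Y=-\lambda H(x,Z)/D_\lambda(x)$ and $\gamma=\sqrt{2\lambda/\beta}\,\xi$. Put $G\psi(x)=\mathbb E\psi(x+\gamma)$, so that $R\psi(x)=\mathbb E\,G\psi(x+Y)$. We abbreviate $\pi(g\mathbf 1_E)$ to $\pi(g;E)$.

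Admissibility, the bound $w\le C(1+S)$, and Chebyshev's inequality give
$$c\tau\le\frac{\lambda w}{D_\lambda}\le C\tau,\qquad(\mathbb E|Y|^q)^{1/q}\le C\tau\langle x\rangle,\qquad\mathbb P\big(|\Gamma|\ge\langle x\rangle/2\big)\le C\tau.\tag{7}$$

Throughout, $\lambda\le\lambda_0\le1$. The constants $c,C,\lambda_0$ depend on the model only through the constants in A1–A2. In this appendix, $o(\cdot)$ refers to $\lambda\downarrow0$ with the model and denominator family fixed.

### A.2 UNIFORM ERGODICITY

We use Harris' theorem in the following form (Hairer and Mattingly, 2011; Hairer et al., 2011). Suppose a kernel $\mathcal P$ satisfies $\mathcal PW\le\theta W+C_0$ with $\theta<1$. Suppose also that, for each $M$, there is $\varepsilon_M>0$ with $\|\delta_x\mathcal P-\delta_y\mathcal P\|_0\le2-\varepsilon_M$ for $|x|,|y|\le M$. Then $\mathcal P$ has a unique invariant law $\pi$, and $\|\delta_x\mathcal P^n-\pi\|_k\le Ce^{-cn}W(x)$. The constants depend only on $\theta$, $C_0$, and $(\varepsilon_M)$.

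**Lemma 1 (Drift and mixing).** *There is $K_k<\infty$, with $K_2=C_Q/2$, such that for $K>K_k$ every admissible kernel satisfies*
$$RW-W\le-c\tau W+C\lambda.\tag{8}$$
*The kernel has a unique invariant law $\pi_\lambda$, which satisfies $\pi_\lambda(\tau W)\le C\lambda$ and the mixing bound in Theorem 1.*

*Proof.* For $k=2$ we follow Anonymous (2026) and Zhou and Chen (2026b). On $\{|x|\ge R_0\}$,
$$RW-W=-\frac{2\lambda I}{D_\lambda}+\frac{\lambda^2Q}{D_\lambda^2}+\frac{2\lambda d}\beta\le-\Big(2-\frac{C_Q}K\Big)\frac{\lambda I}{D_\lambda}+C\lambda .$$
By A2 and (7), this gives (8).

For $k>2$, put $z=\lambda w/D_\lambda$. The first-order Taylor remainder of $W(x+\Gamma)$ is at most $C(\langle x\rangle^{k-2}|\Gamma|^2+|\Gamma|^k)$. Hence, on $\{|x|\ge R_0\}$,
$$RW-W\le\big(-c_1z+C_1z^2+C_1z^k\big)W+C\lambda\langle x\rangle^{k-2},\qquad z\le C_1/K,$$
with $c_1,C_1$ independent of $K$. For large $K$ the bracket is at most $-c_1z/2$. Young's inequality and $\tau\ge\lambda$ absorb the last term. On $\{|x|<R_0\}$, both $RW-W$ and $\tau W$ are $O(\lambda)$. This proves (8).

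Let $N=\lceil1/\lambda\rceil$. By (8), $R^NW\le e^{-c}W+C$. We check the overlap condition for $R^N$ by coupling with a change of measure (Arnaudon et al., 2006).

Let $|x|,|y|\le M$, and run $X_n$ from $x$. Let $\sigma$ be its exit time from a ball so large that $\mathbb P(\sigma<N)\le1/4$. By (8) and optional stopping, the radius can be chosen to depend only on $M$. Put $v_n=(1-n/N)(y-x)$ and
$$a_{n+1}=\frac{\mathbf 1_{\{n<\sigma\}}}{\sqrt{2\lambda/\beta}}\left[\frac{x-y}N+\frac{\lambda H(X_n+v_n,Z_{n+1})}{D_\lambda(X_n+v_n)}-\frac{\lambda H(X_n,Z_{n+1})}{D_\lambda(X_n)}\right].$$
The recursion (1), started at $y$ and driven by $(Z_n,\xi_n+a_n)$, equals $X_n+v_n$ up to time $\sigma\wedge N$. It has the law of the chain started at $y$ after weighting by the density
$$\mathcal E=\exp\Big(-\sum_{n=1}^Na_n\cdot\xi_n-\tfrac12\sum_{n=1}^N|a_n|^2\Big).$$
By A1, $\mathbb E\sum_{n\le N}|a_n|^2$ is bounded independently of $\lambda$, so $\mathbb E|\log\mathcal E|\le C_M$. The event $E=\{\sigma\ge N,\ \mathcal E\ge e^{-4C_M}\}$ thus has probability at least $1/2$, and the two recursions agree at time $N$ on $E$. Both $\delta_xR^N$ and $\delta_yR^N$ therefore dominate $e^{-4C_M}\mathbb P(X_N\in\cdot\,,E)$.

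Harris' theorem now applies to $R^N$. By uniqueness, its invariant law is also invariant for $R$. Inequality (8) extends the mixing bound to intermediate times, and integrating (8) gives $\pi_\lambda(\tau W)\le C\lambda$. □

### A.3 STATIONARY CONSISTENCY

*Proof of Proposition 1.* By A2, $U\ge c|x|^{2r+2}$ up to an additive constant, so $\pi_\beta$ has all moments. We obtain a Poincaré inequality by a Lyapunov argument, as in Bakry et al. (2008). For $v\in C_c^\infty$, integration by parts gives
$$\pi_\beta\big(v^2(\beta I-d)\big)=2\pi_\beta(v\,x\cdot\nabla v)\le\pi_\beta(v^2|x|^2)+\pi_\beta(|\nabla v|^2).$$
Since $\beta I-d-|x|^2\to\infty$, Rellich's theorem shows that $H^1(\pi_\beta)$ embeds compactly in $L^2(\pi_\beta)$. The Poincaré inequality follows.

The Lax–Milgram theorem now solves (5) uniquely. The solution depends continuously on the field $S^ph\in L^2(\pi_\beta)$. Cauchy–Schwarz gives the moments of $\nu_p$. Taking $v=U$ in (5) gives $\pi_\beta(\nabla u_p\cdot h)=\pi_\beta(S^p|h|^2)>0$, so $u_p\ne0$. □

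**Lemma 2 (Uniqueness).** *Let $\mu$ be a signed measure with a density, such that $|\mu|(w)<\infty$ and $\mu(L\psi)=0$ for all $\psi\in C_c^\infty$. Then $\mu=\mu(1)\pi_\beta$.*

*Proof.* The density $g$ solves $\Delta g=-\beta\operatorname{div}(hg)$ with $h$ locally bounded. Locally integrable solutions of this equation lie in $W^{1,2}_{\rm loc}$ (Bogachev et al., 2001). So $u=d\mu/d\pi_\beta$ lies in $W^{1,2}_{\rm loc}$, and $\pi_\beta(\nabla u\cdot\nabla\psi)=0$ for compactly supported $\psi\in W^{1,2}$.

Let $\chi_M=\chi(\cdot/M)$, where $\chi\in C_c^\infty$ is nonnegative and equals one on the unit ball. Let $\Theta(u)=\int_0^u\arctan t\,dt$. Testing with $\chi_M\arctan u$ gives
$$\pi_\beta\Big(\chi_M\frac{|\nabla u|^2}{1+u^2}\Big)=\beta\,\pi_\beta\big(\Theta(u)L\chi_M\big)\le C|\mu|(w;|x|\ge M).$$
The right side tends to zero as $M\to\infty$, so $u$ is constant. □

**Lemma 3 (Compactness).** *Let $R$ be admissible. Along a sequence $\lambda\downarrow0$, let signed measures $\mu_\lambda$ satisfy*
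$$|\mu_\lambda|(\tau\langle x\rangle)\le C\lambda,\qquad|\mu_\lambda(R\psi-\psi)|\le C\lambda\|\nabla G\psi\|_\infty$$
*for all bounded Borel $\psi$. Then a subsequence converges in total variation to a measure $\mu$ with a density and $|\mu|(w)<\infty$. Along it, $\lambda^{-1}\mu_\lambda(R\psi-\psi)\to\mu(L\psi)$ for every $\psi\in C_c^\infty$.*

*Proof.* By (7), $|R\psi-G\psi|\le C\tau\langle x\rangle\|\nabla G\psi\|_\infty$. Hence $|\mu_\lambda(G\psi-\psi)|\le C\lambda\|\nabla G\psi\|_\infty$. Apply this to $\psi=G^if$ for $0\le i<n$, and use $\|\nabla G^{i+1}f\|_\infty\le C((i+1)\lambda)^{-1/2}\|f\|_\infty$. Summing gives
$$\|\mu_\lambda-\mu_\lambda G^n\|_0\le C\sqrt{n\lambda}.$$
For fixed $t>0$ and $n=\lceil t/\lambda\rceil$, the densities of $\mu_\lambda G^n$ are tight and bounded in $W^{1,1}$. They are therefore relatively compact in $L^1$. A diagonal argument as $t\downarrow0$ gives the subsequence. The moment bound passes to the limit, because $\tau/\lambda=w$ on each bounded set for small $\lambda$.

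For $\psi\in C_c^\infty$, Taylor's formula gives $\lambda^{-1}(R\psi-\psi)\to L\psi$ locally uniformly. Together with (7), it also gives $|R\psi-\psi|\le C_\psi\tau$ everywhere. The region $\{\langle x\rangle>M\}$ thus contributes $O(1/M)$ to $\lambda^{-1}\mu_\lambda(R\psi-\psi)$, which proves the last claim. □

*Proof of Theorem 1.* Lemma 1 gives the mixing bound and shows that Lemma 3 applies to $\mu_\lambda=\pi_\lambda$. By Lemma 2, every subsequential limit is $\pi_\beta$. Finally,
$$\pi_\lambda(W;\langle x\rangle\ge M)\le C/\min\{M^{2r},1/\lambda\}$$
upgrades convergence in total variation to convergence in $\|\cdot\|_k$. □

### A.4 STATIONARY TAILS

The rate of excursions beyond radius $t$ is measured by
$$J(t)=\lambda^{-1}t^{-k}\,\pi_\lambda(\tau W;\langle x\rangle\ge t).$$

**Lemma 4 (Excursion rate).** *Fix $0<\alpha<1/(2r)$ and $j>q$. For every admissible family,*
$$J(t)\le Ct^{-j}+\varepsilon_\lambda\lambda^{q-1}t^{-q},\qquad1\le t\le\lambda^{-\alpha}.\tag{9}$$
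*Here $\varepsilon_\lambda\le C$ does not depend on $t$. For a fixed model and family, $\varepsilon_\lambda\to0$.*

*Proof.* Define a convex function $\Phi$ by $\Phi(0)=0$ and $\Phi'(s^k)=(s\wedge t)^{j-k}$. Put $y=\langle x\rangle$ and $y'=\langle x+\Gamma\rangle$. Then
$$\Phi(y'^k)-\Phi(y^k)=(y\wedge t)^{j-k}(y'^k-y^k)+\mathcal R,$$
where
$$\mathcal R=\int_y^{y'}\big[(s\wedge t)^{j-k}-(y\wedge t)^{j-k}\big]ks^{k-1}\,ds .$$
Truncating at $t$ moves the ratio $s/y$ toward one. The bracket is therefore at most $C((s\vee y)\wedge t)^{j-k}|s-y|/s$ in absolute value. Since $|y'-y|\le|\Gamma|$,
$$\mathcal R\le C\big((y+|\Gamma|)\wedge t\big)^{j-k}(y+|\Gamma|)^{k-2}|\Gamma|^2.\tag{10}$$
The definition also gives $\mathcal R\le t^j$ whenever $y\ge t$.

Put
$$g_\lambda(x)=\mathbb E\big[|H|^q(1\wedge\lambda|H|)^{j-q}\big]\le C\langle x\rangle^{q(2r+1)}.$$
As $k\le q$ and $t\ge1$, we have $\mathbb E[(|Y|\wedge t)^{j-k}|Y|^k]\le\lambda^qt^{j-q}g_\lambda$. For $y\le t$, split (10) according to whether $|\Gamma|\le y$. For $y>t$, bound its truncated factor by $t^{j-k}$. With (7), both cases give
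$$\mathbb E\mathcal R\le C(y\wedge t)^{j-k}\big(\tau^2W+\lambda y^{k-2}\big)+C\lambda^qt^{j-q}g_\lambda\mathbf 1_{\{y\le t\}}.$$

Choose a small constant $\tau_0$. Where $\tau\le\tau_0$, the drift in (8) absorbs the term $\tau^2W$. Where $\tau>\tau_0$, we have $y\ge(\tau_0/\lambda)^{1/(2r)}$, so $t=o(y)$. There the drift absorbs the alternative bound $\mathcal R\le t^{j-k}t^k$. The remaining terms of order $\lambda$ exceed a small fraction of the drift only on a fixed ball. Thus
$$R\Phi(W)-\Phi(W)\le-c\tau W(y\wedge t)^{j-k}+C\lambda+C\lambda^qt^{j-q}g_\lambda\mathbf 1_{\{y\le t\}}.$$
The function $\Phi(W)\le t^{j-k}W$ is integrable, so invariance yields
$$\lambda^{-1}\pi_\lambda\big(\tau W(\langle x\rangle\wedge t)^{j-k}\big)\le C+C\lambda^{q-1}t^{j-q}\,\pi_\lambda(g_\lambda;\langle x\rangle\le t).\tag{11}$$

We first apply (11) with $t=\lambda^{-\alpha}$ and $j=q(2r+1)-2r+\eta$. Choose $\eta>0$ so small that
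$$\lambda^{q-1}t^{j-q}=(\lambda t^{2r})^{q-1}t^\eta\to0.$$
Let $\mathcal M=\pi_\lambda(\langle x\rangle^{q(2r+1)+\eta};\langle x\rangle\le\lambda^{-\alpha})$. The left side of (11) is at least $\mathcal M$, and the right side is at most $C+\mathcal M/2$ for small $\lambda$. Hence $\mathcal M\le C$.

For arbitrary $j>q$, dividing (11) by $t^j$ gives (9) with
$$\varepsilon_\lambda=C\pi_\lambda(g_\lambda;\langle x\rangle\le\lambda^{-\alpha})\le C\mathcal M.$$
The region $\{\langle x\rangle>M\}$ contributes at most $CM^{-\eta}$ to $\varepsilon_\lambda$. On its complement, $g_\lambda\to0$ boundedly and pointwise, while $\pi_\lambda\to\pi_\beta$ in total variation. Therefore $\varepsilon_\lambda\to0$. □

### A.5 COMPARING TWO STABILIZERS

Fix $b\in[0,k/2]$ and $0\le a<2r+b$. For $1\le\rho\le\lambda^{-1/(2r)}$, define
$$F=\frac\tau\lambda\Big(\langle x\rangle^{a-2r}+\frac{\langle x\rangle}\rho\Big),\qquad B=\langle x\rangle^b+\frac{\langle x\rangle}\rho .$$
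Considering the cases $\tau=\lambda w$ and $\tau=1$ separately shows that
$$(\langle x\rangle\wedge\rho)^a\le F\le\tau B/\lambda\le2\tau W/\lambda.\tag{12}$$
Constants in this subsection do not depend on $\rho$. The next lemma is a version of the bound of Glynn and Meyn (1996) that is uniform in $\lambda$.

**Lemma 5 (Discrete Poisson equation).** *Let $R$ be admissible, $|f|\le F$, and $\bar f=f-\pi_\lambda(f)$. Then $|\bar f|\le CF$, and $\varphi-R\varphi=\lambda\bar f$ has a solution with $|\varphi|\le CB$.*

*Proof.* We have $F\ge1$ and $\pi_\lambda(F)\le C$, so $|\bar f|\le CF$. Let $N=\lceil1/\lambda\rceil$. Summing (8) shows that the centered function $f_N=\lambda\sum_{n<N}R^n\bar f$ satisfies $|f_N|\le CW$. By Lemma 1, $\varphi=\sum_{i\ge0}R^{iN}f_N$ solves the equation, and $|\varphi|\le CW$.

Outside a fixed ball, $RW-W\le-c\tau W$. Let $\sigma$ be the hitting time of this ball, and set
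$$\Psi(v)=\int_1^v\big(s^{(a-2r)/k-1}+\rho^{-1}s^{1/k-1}\big)\,ds .$$
This function is increasing and concave, with $0\le\Psi(W)\le CB$ and $\tau W\Psi'(W)=\lambda F$. Outside the ball, therefore, $R\Psi(W)-\Psi(W)\le-c\lambda F$. It follows that
$$\lambda\,\mathbb E_x\sum_{n<\sigma}F(X_n)\le CB(x).$$
Also $\mathbb E_x[W(X_n);\sigma>n]\le(1-c\lambda)^nW(x)\to0$. Optional stopping then gives
$$\varphi(x)=\mathbb E_x\Big[\lambda\sum_{n<\sigma}\bar f(X_n)+\varphi(X_\sigma)\Big],$$
which proves the bound. □

**Lemma 6 (Block comparison).** *Let $D_\lambda,D'_\lambda$ be admissible of order $p$, and equal outside $\{M_1\le\langle x\rangle\le M_2\}$, where $0\le M_1\le M_2\le\infty$. Put $\vartheta=\min\{1,\lambda^p\langle x\rangle^m\}$. For $|f|\le F$,*
$$|\pi_\lambda(f)-\pi'_\lambda(f)|\le C\lambda^{-1}\pi_\lambda\big(\tau B\vartheta;\ M_1/4\le\langle x\rangle\le4M_2\big).\tag{13}$$

*Proof.* Take $\bar f$ and $\varphi$ from Lemma 5 for the primed chain. For a chain started at $x$, let $T$ be the first $n$ such that
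$$n\ge1/\tau(x)\qquad\text{or}\qquad\langle X_n\rangle\notin\big(\langle x\rangle/2,\,2\langle x\rangle\big).$$
Then $1\le T\le2/\tau(x)$. Before time $T$, the functions $\tau$, $B$, and $\vartheta$ stay comparable to their values at $x$. Define
$$\Xi=\lambda\sum_{n<T}\bar f(X_n)+\varphi(X_T)-\varphi(x).$$
For the primed chain, $\mathbb E'_x\Xi=0$ by optional stopping.

*Second moment.* For either chain, (8) gives $\mathbb EW(X_T)\le CW(x)$. Since $2b\le k$ and $2\le k$, Jensen's inequality gives $\mathbb EB(X_T)^2\le CB(x)^2$. By (12), the first term of $\Xi$ is bounded by $CB(x)$. Hence
$$\mathbb E_x\Xi^2+\mathbb E'_x\Xi^2\le CB(x)^2.$$

*Distance between block laws.* Suppose $\vartheta(x)<1$. Since $m>2rp$, this forces $\tau(x)=\lambda w(x)$. Given the past and $Z_{n+1}$, the two transitions are Gaussian with the same covariance. By the chain rule, the relative entropy between the two laws of $(X_n,Z_n)_{n\le T}$ is
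$$\frac{\beta\lambda}4\,\mathbb E_x\sum_{n<T}Q(X_n)\Big|\frac1{D_\lambda(X_n)}-\frac1{D'_\lambda(X_n)}\Big|^2\le Cw\langle x\rangle^2(\lambda w)^{2p}=C\vartheta(x)^2 .$$
The squared Hellinger distance $\mathcal H^2=\int(\sqrt{d\mathbb P_x}-\sqrt{d\mathbb P'_x})^2$ is at most this entropy, and at most $2$. Thus $\mathcal H\le C\vartheta(x)$ for every $x$. By Cauchy–Schwarz,
$$|\mathbb E_x\Xi|\le\mathcal H\,\big(2\mathbb E_x\Xi^2+2\mathbb E'_x\Xi^2\big)^{1/2}\le CB(x)\vartheta(x).\tag{14}$$
If $\langle x\rangle\notin[M_1/2,2M_2]$, the two block laws coincide and $\mathbb E_x\Xi=0$.

*Block length.* At time $T$, either $\tau(x)T\ge1$ or $|X_T-x|\ge\langle x\rangle/2$. By (7) and Wald's identity for the Gaussian increments,
$$\mathbb E_x|X_T-x|\le C\tau(x)\langle x\rangle\,\mathbb E_xT+C(\lambda\mathbb E_xT)^{1/2}.$$
Hence $1\le C\tau(x)\mathbb E_xT+C(\tau(x)\mathbb E_xT)^{1/2}$, and so $\tau(x)\mathbb E_xT\ge c$. With $g=\tau B\vartheta\,\mathbf 1_{\{M_1/4\le\langle x\rangle\le4M_2\}}$, inequality (14) now gives
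$$|\mathbb E_x\Xi|\le C\,\mathbb E_x\sum_{n<T}g(X_n)\qquad\text{for all }x.\tag{15}$$

*Summation.* Start the unprimed chain from $\pi_\lambda$. Sum (15) over successive blocks until one ends at or after a given time $N$. The $\varphi$ terms telescope, and the last block ends by time $N+2/\lambda$. Stationarity gives
$$\lambda N|\pi_\lambda(\bar f)|\le CN\pi_\lambda(g)+C_\lambda,$$
with $C_\lambda$ independent of $N$. Divide by $\lambda N$ and let $N\to\infty$. □

### A.6 THE BIAS EXPANSIONS

*Proof of Theorem 2.* We prove (i) and (ii) for general $b$, which covers (iii). Take $\rho=\lambda^{-p/m}$, so that
$$\lambda^p\rho^m=1,\qquad\lambda^{q-1}\rho^{b-q}=\lambda^{\kappa_b}.$$
Use Lemma 4 with $\alpha=p/m$ and $j>\max\{q,m+b+1\}$.

*Step 1: mass beyond radius $\rho$.* Since $a\le k$, every admissible family satisfies
$$\pi_\lambda(\langle x\rangle^a;\langle x\rangle\ge\rho)\le\rho^{a-2r}J(\rho)\le C\lambda^p/\rho+\varepsilon_\lambda\lambda^{\kappa_b}.$$
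Also $|\nu_p|(\langle x\rangle^a;\langle x\rangle\ge\rho)\to0$. It therefore suffices to prove both claims uniformly over
$$|f|\le\langle x\rangle^a\mathbf 1_{\{\langle x\rangle\le\rho\}}.$$
Such functions satisfy $|f|\le F$, by (12).

*Step 2: perturbations outside a ball.* Fix $M\ge4$. Let $t$ range over $\rho$ and the numbers $2^iM/4<\rho$, $i\ge0$. On the shell $\{t\le\langle x\rangle<2t\wedge\rho\}$, and on $\{\langle x\rangle\ge\rho\}$ when $t=\rho$,
$$B\vartheta\le C\lambda^pt^{m+b-k}W.$$
Consequently, by (9),
$$\begin{aligned}\lambda^{-1}\pi_\lambda(\tau B\vartheta;\langle x\rangle\ge M/4)&\le C\lambda^p\sum_tt^{m+b}J(t)\\&\le C\lambda^p(M^{-1}+\rho^{-1})+C\varepsilon_\lambda\lambda^{p+q-1}\sum_tt^{m+b-q}\\&\le C\lambda^p(M^{-1}+\rho^{-1})+C\varepsilon_\lambda\lambda^{\min\{p,\kappa_b\}}.\end{aligned}\tag{16}$$
In the last step, the sum is $O(\rho^{m+b-q})$ if $m+b>q$, and $O(\log(1/\lambda))$ otherwise. For $M=4$ the integral is over all of $\mathbb R^d$, so Lemma 6 proves (i).

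*Step 3: perturbations inside a ball.* Let $D^M_\lambda$ equal $D_{\lambda,p}$ on $\{\langle x\rangle\le M\}$ and $D_{\lambda,\infty}$ elsewhere. It is admissible of order $p$, uniformly in $M$. Denote its kernel and invariant law by $R^M$ and $\pi^M_\lambda$, and put
$$\mu_\lambda=\lambda^{-p}(\pi^M_\lambda-\pi_{\lambda,\infty}).$$
Choose $a'\in(a,2r+b)$. Lemma 6, with $(a',1)$ in place of $(a,\rho)$, gives
$$|\mu_\lambda|\Big(\frac\tau\lambda\big(\langle x\rangle^{a'-2r}+\langle x\rangle\big)\Big)\le C_M.\tag{17}$$

Let $R_\infty$ be the kernel for $D_{\lambda,\infty}$. By invariance,
$$\mu_\lambda(R_\infty\psi-\psi)=\lambda^{-p}\pi^M_\lambda(R_\infty\psi-R^M\psi).$$
For small $\lambda$,
$$R_\infty\psi-R^M\psi=\mathbf 1_{\{\langle x\rangle\le M\}}\,\mathbb E\big[G\psi(x-\lambda H)-G\psi(x-\lambda H/D_{\lambda,p})\big].$$
This is bounded by $C_M\lambda^{p+1}\|\nabla G\psi\|_\infty$, so Lemma 3 applies to $\mu_\lambda$.

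For $\psi\in C_c^\infty$, the same expression divided by $\lambda^{p+1}$ converges boundedly and pointwise to $-(K^p/p)S^p\,h\cdot\nabla\psi\,\mathbf 1_{\{\langle x\rangle\le M\}}$. By Theorem 1, every subsequential limit $\mu$ of $\mu_\lambda$ therefore satisfies
$$\mu(1)=0,\qquad\mu(L\psi)=-\frac{K^p}p\,\pi_\beta\big(S^p\,h\cdot\nabla\psi;\langle x\rangle\le M\big).$$
Define $\nu_p^M$ as in Proposition 1, with $S^p\mathbf 1_{\{\langle x\rangle\le M\}}$ in place of $S^p$. It satisfies the same two equations, so $\mu=\nu^M_p$ by Lemma 2. Hence $\mu_\lambda\to\nu^M_p$ in total variation.

By (17), $|\mu_\lambda|(\langle x\rangle^{a'};\langle x\rangle\le\rho)\le C_M$. As $a'>a$, it follows that $\mu_\lambda(f)-\nu_p^M(f)\to0$ uniformly over the functions of Step 1.

*Step 4: conclusion.* Write
$$\pi_{\lambda,p}-\pi_{\lambda,\infty}-\lambda^p\nu_p=(\pi_{\lambda,p}-\pi^M_\lambda)+\lambda^p(\mu_\lambda-\nu^M_p)+\lambda^p(\nu^M_p-\nu_p).$$
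Lemma 6 and (16) control the first term, and Step 3 controls the second. Thus
$$\limsup_{\lambda\downarrow0}\lambda^{-\min\{p,\kappa_b\}}\big\|\pi_{\lambda,p}-\pi_{\lambda,\infty}-\lambda^p\nu_p\big\|_a\le C/M+\|\nu^M_p-\nu_p\|_a .$$
The right side tends to zero as $M\to\infty$, by the continuity in the proof of Proposition 1 and Cauchy–Schwarz. □

*Proof of Proposition 2.* Constants may depend on $f$ and $\phi$. We first show that
$$|\phi|\le CW,\qquad|\nabla\phi|\le C\langle x\rangle^{2r+1}W.\tag{18}$$
Choose $l\ge2$ with $\phi=o(\langle x\rangle^l)$. Outside a fixed ball, $LW\le-cW$ and $L\langle x\rangle^l\le0$. Take $A$ large, and for $\eta>0$ consider $AW+\eta\langle x\rangle^l\pm\phi$. These functions tend to infinity and are nonnegative on the ball. Outside it their image under $L$ is negative, so they have no minimum there. They are therefore nonnegative everywhere, and letting $\eta\downarrow0$ gives the first bound.

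After rescaling the ball of radius $\langle x\rangle^{-2r-1}$ about $x$ to unit size, $L$ has bounded coefficients. The interior $W^{2,s}$ estimate with $s>d$ (Gilbarg and Trudinger, 2001, Theorem 9.11) and Sobolev embedding then bound the gradient by the suprema of the solution and the right-hand side. This gives the second bound.

Let $t=\lambda^{-\alpha}$, with $\alpha>0$ small and chosen below. Put $\psi=\chi(\langle x\rangle/t)\phi$, where $\chi$ is smooth, equals one on $[0,1]$, and vanishes on $[2,\infty)$. Lemma 4 with large $j$ gives $t^kJ(t)=o(\lambda)$, since $k\le q$ and $q\ge2$. By (18),
$$\pi_{\lambda,p}(|L\psi-L\phi|)\le Ct^kJ(t)=o(\lambda).$$
Set $e_\lambda=\lambda^{-2}(R\psi-\psi-\lambda L\psi)$. Invariance now gives
$$\pi_{\lambda,p}(f)-\pi_\beta(f)=-\lambda\,\pi_{\lambda,p}(e_\lambda)+o(\lambda).$$
On $\{\langle x\rangle\ge4t\}$, (7) gives $|e_\lambda|\le C\lambda^{-2}t^k\tau$. This region contributes at most $C\lambda^{-1}t^kJ(t)=o(1)$ to $\pi_{\lambda,p}(e_\lambda)$.

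For the rest, write
$$R\psi=G\psi+\nabla G\psi\cdot\mathbb EY+\mathbb E\big[G\psi(x+Y)-G\psi(x)-\nabla G\psi(x)\cdot Y\big].$$
The bracket is bounded by a fixed power of $\langle x\rangle$ times $C(|Y|^2+|Y|^k)$. This follows from the Hessian bound when $|Y|\le1$, and from $|G\psi|\le CW$ otherwise. Divided by $\lambda^2$, the bracket converges to $\frac12H^\top\nabla^2\phi\,H$ and is dominated by a multiple of $|H|^2+|H|^k$.

Expand $G\psi$ to second order in $\lambda$ and $\nabla G\psi$ to first order. Note that $\lambda^{-1}(1-D_{\lambda,p}^{-1})$ lies in $[0,KS]$ and converges to $\mathbf 1_{\{p=1\}}KS$. We obtain
$$e_\lambda\to A_{\mathrm E}\phi+\mathbf 1_{\{p=1\}}KS\,h\cdot\nabla\phi\quad\text{pointwise},\qquad|e_\lambda|\le C\langle x\rangle^n,$$
with $n$ independent of $\alpha$.

Since $\pi_{\lambda,p}(\langle x\rangle\ge s)\le J(s)$, a dyadic sum of (9) gives
$$\pi_{\lambda,p}(\langle x\rangle^{n+1};\langle x\rangle\le4t)\le C+C\lambda^{q-1}t^{n+1}.$$
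This is bounded for small $\alpha$. Uniform integrability, Theorem 1, and (6) complete the proof. □

## B THE LOWER BOUND

The construction has two parts. A rare gradient spike sends the chain to a distant point. On the way back, the $D_{\lambda,p}$ chain lags slightly behind the $D_{\lambda,\infty}$ chain. Small bumps in the potential deflect the latter and are missed by the former.

### B.1 THE MODEL CLASS

Take $k=2$ and $h_0(x)=c_0\langle x\rangle^{2r}x$. Choose $c_0\in(0,K/5)$ so small that $c_0\lambda w/D_{\lambda,\infty}\le1/2$ for all $x$ and all $\lambda\le1$. Let $\mathcal C$ consist of the oracles $H=h+\zeta$ such that $h=\nabla U$ with $U\in C^\infty$, the noise $\zeta$ is centered and continuous in $x$, and
$$|h-h_0|\le|h_0|/2,\qquad\sup_x\mathbb E|\zeta(x,Z)|^q\le1.$$
Then $I\ge c_0w|x|^2/2$ and $Q\le\frac94c_0^2w^2|x|^2+1$. So A1–A2 hold with common constants and $C_Q=5c_0<K$. By Lemma 1, there is $R_1$ such that all invariant laws considered below give mass at least $1/2$ to $\{|x|\le R_1\}$.

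Call a model *elementary* if $h-h_0$ has compact support, and $\zeta$ is bounded and vanishes for $|x|\ge R_1+1$. Fix
$$\psi(x)=\eta(|x|)\,x_2/|x|,$$
where $\eta$ is smooth, vanishes on $[0,R_1+2]$, and equals one on $[R_1+3,\infty)$.

**Lemma 7 (One scale).** *Let $p>p_c$ and $0<\epsilon\le1$. Let $H^0=h^0+\zeta^0\in\mathcal C$ be elementary, with generator $L^0$ and $\sup_x\|\zeta^0\|_{L^q}\le1-\epsilon$. There are $A,c>0$ such that, for every small $\lambda$, some elementary $H=h+\zeta\in\mathcal C$ satisfies:*

*(a) $h-h^0$ is supported in $\{\Lambda/2\le|x|\le2\Lambda\}$, where $\Lambda=A\lambda^{-p/m}$;*

*(b) $\sup_x\|\zeta-\zeta^0\|_{L^q}\le\epsilon$ and $\sup_x\mathbb E|\zeta-\zeta^0|\le\lambda$;*

*(c) $|\pi_{\lambda,p}(f)-\pi_{\lambda,\infty}(f)|\ge c\lambda^{\kappa(p)}$ for the bounded smooth function $f=L^0\psi$.*

Sections B.2–B.4 prove the lemma. The model now depends on $\lambda$, so we use only those estimates of Appendix A that are uniform over $\mathcal C$.

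### B.2 CONSTRUCTION

We choose $\delta$ small, then $M$ large, then $A$ large, and finally let $\lambda\downarrow0$. Until $M$ and $A$ are fixed, the constants $c,C$ do not depend on them. Set
$$\tau_*=\lambda\Lambda^{2r},\qquad\ell=\tau_*\Lambda,\qquad s=\Lambda^{-r},\qquad N=\lfloor\delta/\tau_*\rfloor.$$
Here $\ell$ is the size of a drift step at radius $\Lambda$, and $s$ is the size of the Gaussian noise accumulated there. The number $\tau_*$ tends to zero like a positive power of $\lambda$, and
$$\lambda=\tau_*s^2,\qquad\Lambda\tau_*^p=A^ms,\qquad s/\ell=A^{-m}\tau_*^{p-1}\to0.\tag{19}$$
For small $\lambda$, we have $D_{\lambda,\infty}=1$ on $\{|x|\le3\Lambda\}$ and $H^0=h_0$ on $\{|x|\ge\Lambda/8\}$.

**Two deterministic paths.** Let
$$\mathcal T(x)=x-\lambda h_0(x),\qquad\mathcal T_p(x)=x-\lambda h_0(x)/D_{\lambda,p}(x).$$
Starting from $y_0=z_0=\Lambda e_1$, define
$$y_{n+1}=\mathcal T_p(y_n),\qquad z_{n+1}=\mathcal T(z_n)+\delta\ell\,e_2\,\mathbf 1_{\{N\le n<2N\}}.$$
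Stop each path when its norm first falls to $\Lambda/5$ or below. For small $\delta$, each step reduces the norm by an amount in $[c\ell,C\ell]$, and both paths stay within $\Lambda/4$ of $z_0$ for $n\le2N$. Each path has at most $C/\tau_*$ steps.

On $\{\Lambda/8\le|x|\le2\Lambda\}$, both maps have the form $x\mapsto(1-g(|x|))x$, with $g\asymp\tau_*$ and $(tg(t))'=(2r+1+o(1))g(t)$. Their Jacobians are therefore symmetric, with eigenvalues in $[1-C\tau_*,1]$.

Up to time $N$, both paths lie on the first axis. The lag $d_n=|y_n|-|z_n|$ satisfies
$$d_{n+1}=\theta_nd_n+b_n,\qquad\theta_n\in[1-C\tau_*,1],\qquad b_n\asymp\ell\tau_*^p.$$
By (19), $cA^ms\le d_N\le CA^ms$. Choose $A$ with $cA^m>3M$. Then, for small $\lambda$,
$$|y_n-z_i|>3Ms\qquad\text{for all }n\text{ and all }N\le i<2N.\tag{20}$$
For $i=n=N$, this is the lower bound on the lag. For $i=N\ne n$, the distance is at least $c\ell-CA^ms$. For $i>N$, the point $z_i$ is at least $\delta\ell$ from the axis, which contains every $y_n$.

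**The potential.** Let $\chi$ be smooth, equal to one on the unit ball, and zero outside the ball of radius two. Define
$$U=U^0-\delta\Lambda^{2r+1}\sum_{N\le n<2N}(x-z_n)_2\;\chi\Big(\frac{x-z_n}{Ms}\Big).$$
Let $\mathcal S$ be the union of the closed balls of radius $2Ms$ about these $z_n$. Let $\mathcal S_0$ be the union of the concentric balls of radius $Ms$. The larger balls are disjoint by (19). The added gradient is at most a constant multiple of $\delta\Lambda^{2r+1}$, and hence at most $|h_0|/2$ for small $\delta$. On $\mathcal S_0$, it adds exactly $\delta\ell e_2$ to the step of the $D_{\lambda,\infty}$ chain.

**The noise.** Let $\mathsf b$ be an independent Bernoulli variable with mean
$$P=\Big(\frac{\epsilon\lambda}{4\Lambda}\Big)^q,\qquad\text{so that}\qquad P/\lambda=\Big(\frac{\epsilon}{4A}\Big)^q\lambda^{\kappa(p)}.$$
Let $\chi_\lambda:\mathbb R^d\to[0,1]$ be smooth, equal to one for $|x|\le R_1$, and zero for $|x|\ge R_1+\lambda^d$. Define
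$$\zeta=\zeta^0+\chi_\lambda(x)\,(\mathsf b-P)\,(x-z_0)/\lambda .$$
Properties (a) and (b) follow from $\|\mathsf b-P\|_{L^q}\le2P^{1/q}$, $\mathbb E|\mathsf b-P|\le2P$, and $|x-z_0|\le2\Lambda$ on the support of $\chi_\lambda$.

A *spike* is a step with $\mathsf b=1$ and $\chi_\lambda(x)>0$. For either denominator, a spike from $\{|x|\le R_1\}$ lands at $z_0+O(\Lambda P+\Lambda\lambda^p+\lambda)+\gamma$. By (19), its mean squared distance from $z_0$ is $o(s^2)$.

### B.3 OCCUPATION OF THE BUMPS

Write $\pi_p$ and $\pi_\infty$ for the two invariant laws. We claim that
$$\begin{aligned}\pi_\infty(\mathcal S_0)&\ge\tfrac12(1-CM^{-2})\,PN,\\ \pi_\infty(\mathcal S\setminus\mathcal S_0)+\pi_p(\mathcal S)&\le\big(CM^{-2}+o(1)\big)PN.\end{aligned}\tag{21}$$

Let $\mathcal O=\{|x|\le\Lambda/4\}$, and let $\sigma\ge1$ be the first return time to $\mathcal O$. For $E$ disjoint from $\mathcal O$, the excursion formula (Meyn and Tweedie, 2009, Theorem 10.0.1) reads
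$$\pi(E)=\int_{\mathcal O}\pi(dx)\;\mathbb E_x\sum_{1\le n<\sigma}\mathbf 1_E(X_n).\tag{22}$$
Outside $\mathcal O$, the drift in (8) is at most $-c\tau_*\Lambda^2$. Hence
$$\mathbb E_y\sigma\le CN\langle y\rangle^2/\Lambda^2,\qquad y\notin\mathcal O.\tag{23}$$
There are three ways to leave $\mathcal O$.

*Without a spike.* The drift step from any point of $\mathcal O$ ends within radius $\Lambda/4-c\ell$. Leaving then requires $|\gamma|>c\ell$. By (19) and (23), the contribution to (22) is smaller than every power of $\lambda$.

*With a spike from $\{R_1<|x|<R_1+\lambda^d\}$.* Each invariant law has density at most $C\lambda^{-d/2}$, so this layer has mass $o(1)$. By (23), the contribution is $o(PN)$.

*With a spike from $\{|x|\le R_1\}$.* This case has total weight between $P/2$ and $P$. Relabel the landing point as $X_0$. Let $x_n=z_n$ for the $D_{\lambda,\infty}$ chain and $x_n=y_n$ for the $D_{\lambda,p}$ chain. Let $N'\le CN$ be the last index of this path, and let $\sigma'$ be the first $n$ with $|X_n-x_n|>Ms$.

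Before $\sigma'$, the $D_{\lambda,\infty}$ chain lies in $\mathcal S_0$ for $N\le n<2N$, and outside $\mathcal S$ at all other times. By (20), the $D_{\lambda,p}$ chain lies outside $\mathcal S$. Thus $X_{n+1}-x_{n+1}$ equals
$$\mathcal T(X_n)-\mathcal T(x_n)+\gamma_{n+1}\qquad\text{or}\qquad\mathcal T_p(X_n)-\mathcal T_p(x_n)+\gamma_{n+1},$$
respectively. Both maps are $1$-Lipschitz on the ball of radius $Ms$ about $x_n$, so
$$\mathbb E|X_{\sigma'\wedge N'}-x_{\sigma'\wedge N'}|^2\le o(s^2)+C\lambda N'\le Cs^2.\tag{24}$$
In particular, $\mathbb P(\sigma'\le N')\le CM^{-2}$.

On $\{\sigma'>N'\}$, the chain returns to $\mathcal O$ between times $2N$ and $N'$. Before returning, the $D_{\lambda,\infty}$ chain visits $\mathcal S_0$ exactly $N$ times and avoids $\mathcal S\setminus\mathcal S_0$, while the $D_{\lambda,p}$ chain avoids $\mathcal S$. On the complementary event, the strong Markov property at $\sigma'$, (23), and (24) give
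$$\mathbb E[\sigma;\sigma'\le N']\le CNM^{-2}+CNs^2/\Lambda^2 .$$
Substituting the three cases into (22) proves (21).

### B.4 FROM OCCUPATION TO BIAS

Let $R_p,R_\infty$ be the kernels for $H$, and $R^0_p,R^0_\infty$ those for $H^0$. Put $f_\lambda=\lambda^{-1}(R^0_\infty\psi-\psi)$. Invariance gives
$$\begin{aligned}\lambda(\pi_p-\pi_\infty)(f_\lambda)={}&\pi_\infty\big((R_\infty-R^0_\infty)\psi\big)-\pi_p\big((R_p-R^0_p)\psi\big)\\&-\pi_p\big((R^0_p-R^0_\infty)\psi\big).\end{aligned}\tag{25}$$

The first two integrands vanish outside $\mathcal S\cup\{|x|\le R_1+\lambda^d\}$. The central ball contributes $o(P)$, for three reasons. Without a spike, reaching the support of $\psi$ requires $|\gamma|\ge1/2$. The thin layer has mass $o(1)$. A spike from $\{|x|\le R_1\}$ lands at mean distance $o(1)$ from $z_0$, where the Lipschitz function $\psi$ vanishes.

We have $|\nabla G\psi(x)|\le C/\langle x\rangle$ everywhere, and $\partial_2G\psi\ge c/\Lambda$ within distance $\Lambda/3$ of $z_0$. So both integrands are bounded by $C\tau_*$ on $\mathcal S$, and the first is at least $c\tau_*$ on $\mathcal S_0$. Since $N\tau_*\to\delta$, (21) shows that the first line on the right of (25) is at least
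$$\big(c-CM^{-2}-o(1)\big)P.$$
Fix $M$ so that this is at least $cP/2$ for small $\lambda$, and then fix $A$ as in B.2.

For the last term of (25), we have $|(R^0_p-R^0_\infty)\psi|\le C\tau^{p+1}$. On a fixed ball containing the support of $H^0-h_0$, this follows from the order-$p$ bound. Outside that ball, the two drift steps end on the ray through $x$, at radius at least $|x|/2$, and are at most $C\tau^{p+1}\langle x\rangle$ apart.

Choose $\alpha\in(p/m,1/(2r))$. Lemma 4 with large $j$ and a sum over dyadic $t\in[1,\lambda^{-\alpha})$ give
$$\begin{aligned}\lambda^{-1}\pi_p(\tau^{p+1})&\le C\sum_t(\lambda t^{2r})^pJ(t)+J(\lambda^{-\alpha})\\&\le C\lambda^p+C\lambda^{q-1+\alpha q}\log(1/\lambda).\end{aligned}$$
This is $o(\lambda^{\kappa(p)})$, because $p>\kappa(p)$ and $\alpha>p/m$. The last term of (25) is therefore $o(P)$, and
$$(\pi_p-\pi_\infty)(f_\lambda)\ge c\lambda^{\kappa(p)}.$$

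Finally, $f_\lambda\to f=L^0\psi$ uniformly. On bounded sets this is Taylor's formula. For large $|x|$, the drift step leaves $\psi$ unchanged, so both $f_\lambda$ and $f$ are $O(|x|^{-2})$, uniformly in $\lambda$. Theorem 2(i) gives $\|\pi_p-\pi_\infty\|_0\le C\lambda^{\kappa(p)}$, so replacing $f_\lambda$ by $f$ costs $o(\lambda^{\kappa(p)})$. This proves Lemma 7. □

### B.5 PROOF OF THEOREM 3

*(i)* The upper bound is Theorem 2(i). For $p\le p_c$, the lower bound follows from Theorem 2(ii) for $H=h_0$, since $\nu_p\ne0$. For $p>p_c$, apply Lemma 7 with $H^0=h_0$ and $\epsilon=1$.

*(ii)* Start from $H^{(0)}=h_0$. At stage $i\ge1$, apply Lemma 7 to $H^{(i-1)}$, with $\epsilon=2^{-i}$ and a step size $\lambda_i$, to obtain $H^{(i)}$ and a radius $\Lambda_i$. The constant in Lemma 7(c) and the bound on $f$ are fixed before $\lambda_i$ is chosen. For small enough $\lambda_i$, therefore,
$$\big\|\pi^{(i)}_{\lambda_i,p}-\pi^{(i)}_{\lambda_i,\infty}\big\|_0\ge2i\,\omega(\lambda_i)\lambda_i^{\kappa(p)}.\tag{26}$$

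Take the $\lambda_i$ summable and the annuli disjoint. The potentials converge to a smooth potential, because each bounded set is modified finitely often. Almost surely only finitely many of the Bernoulli variables equal one, and their centering terms are uniformly summable. The limit oracle $H$ is thus continuous in $x$ and belongs to $\mathcal C$.

It remains to preserve (26) in the limit. Fix $\lambda=\lambda_i$ and either denominator. Let $R,\pi$ correspond to $H$, and $R^{(i)},\pi^{(i)}$ to $H^{(i)}$. Put $v(x)=\|\delta_xR-\delta_xR^{(i)}\|_0$. Comparing Gaussian means and using Lemma 7(a)–(b) gives
$$v(x)\le C\sum_{l>i}\lambda_l\qquad\text{for }|x|<\Lambda_{i+1}/2.$$
The complement of this ball has $\pi^{(i)}$-mass at most $C\Lambda_{i+1}^{-2}$.

For $|f|\le1$, Lemma 5 with $a=b=0$ and $\rho=1$ provides a Poisson solution for $R$ with $|\varphi|\le C\langle x\rangle$. Invariance and two applications of Cauchy–Schwarz give
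$$\begin{aligned}|\pi^{(i)}(f)-\pi(f)|&=\lambda_i^{-1}\big|\pi^{(i)}\big((R^{(i)}-R)\varphi\big)\big|\le C\lambda_i^{-1}\pi^{(i)}\big(\langle x\rangle v^{1/2}\big)\\&\le C\lambda_i^{-1}\Big(\sum_{l>i}\lambda_l+\Lambda_{i+1}^{-2}\Big)^{1/2}.\end{aligned}$$
Choose the step sizes to decrease so fast that this is at most $\frac12\omega(\lambda_i)\lambda_i^{\kappa(p)}$ for every $i$. Then (26) holds for $H$ with $2i-1$ in place of $2i$, which proves (ii). □
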